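# An Exponential Lower Bound for the Single Oracle Method in Adversarial Sequence Tagging

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial sequence tagging makes each prediction by solving a zero-sum game with the Hamming loss and a chain potential. Its single oracle method alternates a linear program with a Viterbi best response, and has had no polynomial guarantee. We show that none is possible. For nine tags and every sufficiently large length $T$, we construct a chain potential with $O(T)$-bit entries on which the method, started from the constant sequences, takes $2^{\Omega(T)}$ rounds. The bound holds for every choice among exact restricted equilibria and exact best responses, and every predictor computed in those rounds is $\Omega(1/T)$ from optimal. With thirty tags, the transition potentials can be made independent of position.

## 1 Introduction

Adversarial sequence tagging (AST) [Li *et al.*, 2016] is a consistent method for minimizing the Hamming loss. Each prediction and each gradient step requires an equilibrium of a game whose pure strategies are the $k^T$ sequences of length $T$ over $k$ tags. For long sequences, Li *et al.* recommend a *single oracle* method. It represents the predictor exactly by its marginals and generates the adversary's sequences one at a time. Fathony *et al.* [2018] point out that this method lacks a polynomial guarantee.

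One might expect that only the analysis is missing. The loss is a sum of unit-weight terms, the potential lives on a chain, and the whole game is a linear program of polynomial size. The restricted games also have many equilibria, so a careful solver has room to avoid bad ones.

We show that none of this suffices. Throughout, the method starts from the constant sequences, as in the experiments of Li *et al.* It solves its subproblems exactly and adds one sequence per round. Our contributions are:

1. For all $k\ge9$ and $T\ge456$, we give a chain potential with $O(T)$-bit entries on which **every** run takes at least $2^{T/304}$ rounds. For fixed $k\ge 9$, the worst case is therefore $2^{\Theta(T)}$ under every tie-breaking rule.
2. We show that each predictor computed in these rounds is at least $1/(220T)$ from optimal. On a second family, the error is at least one whole tag for $2^{\Omega(\sqrt T)}$ rounds.
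3. With thirty tags, we obtain the $2^{T/304}$ bound using only unary potentials and one position-independent transition matrix. This is the form of model used in the AST experiments.

## 2 Background and Related Work

### 2.1 Notation

We fix the input and omit it. A chain potential has the form $\psi(\mathbf y)=\sum_i\psi_i(y_i)+\sum_i\psi_i(y_i,y_{i+1})$. The predictor chooses a distribution $p_i$ over tags at each position $i$. Up to an additive constant, the adversary's payoff is

$$\operatorname{score}(\mathbf y,p)=\psi(\mathbf y)-\sum_{i=1}^T p_i(y_i).$$

Restricting the adversary to a set $S$ of sequences gives the value $v(S)=\min_p\max_{\mathbf y\in S}\operatorname{score}(\mathbf y,p)$. We write $v^*$ for the unrestricted value. The *excess* of $p$ is $\max_{\mathbf y}\operatorname{score}(\mathbf y,p)-v^*$.

We represent an adversary strategy by a nonnegative weighting $\mu$ of $S$, not necessarily normalized. The *flow* of a tag at a position is the total weight of the sequences that use it there. By the minimax theorem, $p$ and $\mu$ are both optimal for $S$ if and only if:

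- **(O1)** each $p_i$ is supported on tags of maximum flow;
- **(O2)** $\mu$ is supported on sequences of maximum score in $S$.

That maximum score is then $v(S)$.

### 2.2 The Single Oracle Method

Algorithm 1 of Li *et al.* [2016] repeats the following *round*, with $S$ initially the set of constant sequences.

1. Choose any $p$ that is optimal for $S$.
2. Choose any best response $\mathbf y$, that is, any maximizer of $\operatorname{score}(\cdot,p)$ over all sequences.
3. Stop if the *gap* $\operatorname{score}(\mathbf y,p)-v(S)$ is zero. Otherwise add $\mathbf y$ to $S$.

This is the cutting-plane method of Kelley [1960]. A round with positive gap adds a new sequence, so there are at most $k^T$ rounds.

### 2.3 Dependence on Tie-Breaking

An exponential run is easy to produce if the solver in step 1 is hostile. The following example adapts a classical one for Kelley's method [Nesterov, 2004, §3.3.2].

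**Proposition 1.** *Let the tags be $\pm1$, let $T\ge2$, and let $\psi$ charge $1/4$ for each change of tag. Some run takes at least $2\binom{T-1}{\lfloor T/2\rfloor}$ rounds, and some run takes one round.*

*Proof.* Put $s_i=\sum_{j\le i}(p_j(1)-p_j(-1))$. If $s_T=0$, summation by parts gives

$$\operatorname{score}(\mathbf y,p)=-\tfrac T2+\sum_{i:\,y_i\ne y_{i+1}}\left(y_{i+1}s_i-\tfrac14\right).$$

The two constant sequences have mean score $-T/2$ against every $p$. So the uniform predictor is optimal for every $S$ in the run, and choosing it ends the run.

Alternatively, take any $\mathbf y\notin S$ with $r=\lfloor T/2\rfloor$ changes. Set $s_i=y_{i+1}(1+1/r)/4$ at its changes and $s_i=0$ elsewhere. This defines a predictor because $|s_i|\le1/2$. The unique best response is $\mathbf y$, with gap $1/4$. The constant sequences and all other sequences with $r$ changes score at most $-T/2$. The solver can therefore enumerate all sequences with $r$ changes. □

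This example says nothing about a well-chosen solver. The difficulty is to make every run long.

### 2.4 Lower Bounds for Constraint Generation

The closest work is that of Zhang and Sandholm [2024] on the double oracle method [McMahan *et al.*, 2003]. Their examples that survive arbitrary tie-breaking have payoffs that compare the players' strings as a whole. Their zero-sum example with an additive payoff (their Theorem 3.5) needs adversarial choices of both equilibria and best responses. Li and Huang [2026] solve that example in linearly many rounds by changing only the solver for the restricted game. None of these examples is a Hamming tagging game. Klein and Young [2015] prove polynomial lower bounds for a much wider class of oracle algorithms.

We use a binary counter, in the tradition of Klee and Minty [1972]. Its constraints resemble the cover inequalities of superincreasing knapsacks [Laurent and Sassano, 1992]. The counter needs exponentially graded objective coefficients, and the Hamming loss supplies none. Our main idea is to make the algorithm generate them itself, as equilibrium marginals of a separate family of sequences.

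## 3 Hard Sequence Tagging Games

The construction has two families of sequences. *Price sequences* create the graded coefficients, and *counter sequences* do the counting. The families never use the same tag at the same position. They interact only because each $p_i$ sums to one.

### 3.1 Construction

The tags are $1,2,3,4,5,\mathsf B,\mathsf E,\mathsf F,\mathsf R$. Fix $n\ge1$ and put

$$m=4n,\qquad N=2(m+2),\qquad D=\frac1{700},\qquad d=\frac D{m+2},\qquad \delta=\frac d{7n},\qquad \varepsilon=\frac{\delta}{4\cdot8^n}.$$

A sequence consists of a *header* of $H\ge37N$ positions and a *body* of $N$ positions, named $L_0,M_0,\dots,L_{m+1},M_{m+1}$ in order. Sequences in both families are constant on the header. All potentials on their tags and transitions are zero unless specified below.

**Price sequences.** These have any header tag other than $\mathsf B$ and $\mathsf F$, and they follow Table 1. Define

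$$q_t=\frac15+\frac{6^{-t}}{70}\quad(-1\le t\le m),\qquad q_{m+1}=\frac14 .$$

Thus $q_{-1}=2/7$, $q_0=3/14$, and $6q_t=1+q_{t-1}$ for $0\le t\le m$.

*Table 1: Price sequences. Vectors list the tags $1,2,\dots$ in order.*

| Position | Transitions into it | Unary potentials | Reference flows |
|---|---|---|---|
| $L_0$ | $\{\mathsf E,\mathsf R\}\to3$; $\{1,\dots,5\}\to\{1,2\}$ | $(\frac12,\frac12,0)$ | $(\frac5{14},\frac5{14},\frac27)$ |
| $L_t,\ t\ge1$ | $1\to3$; $\{2,3,4,5\}\to\{1,2\}$ | $(\frac12,\frac12,0)$ | $(\frac{1-q_{t-1}}2,\frac{1-q_{t-1}}2,q_{t-1})$ |
| $M_t,\ t\le m$ | $1\to\{4,5\}$; $\{2,3\}\to\{1,2,3\}$ | $(\frac14,\frac14,\frac14,\frac14,0)$ | $(q_t,q_t,q_t,q_t,1-4q_t)$ |
| $M_{m+1}$ | $\{1,2,3\}\to\{1,2,3,4\}$ | $(\frac14,\frac14,\frac14,\frac14)$ | $(\frac14,\frac14,\frac14,\frac14)$ |

The reference flow of each of the seven header tags is $1/7$. All reference flows are at least $1/7$. They are conserved across every arrow in the table, so some weighting of price sequences realizes them. We call $S$ *primed* if it supports such a weighting. Adding sequences preserves this property.

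**Counter sequences.** For $1\le j\le n$, *level* $j$ consists of the indices $4j-3,\dots,4j$. Its *exit indices* are $a_j=4j-3$, $b_j=4j-2$ and $c_j=4j$, with bonuses

$$\theta_{a_j}=(3n+j)\delta,\qquad \theta_{b_j}=(6n-2j+2)\delta,\qquad \theta_{c_j}=(6n-2j+1)\delta .$$

These satisfy

$$\theta_{a_1}<\dots<\theta_{a_n}<\theta_{c_n}<\theta_{b_n}<\dots<\theta_{c_1}<\theta_{b_1}=6n\delta<d. \tag{1}$$

Define the negative numbers $\kappa_{4j-3}=\varepsilon-\theta_{b_j}$ and $\kappa_{4j-1}=-\theta_{c_j}$.

A counter sequence has header tag $\mathsf B$ or $\mathsf F$. It moves to $M_t$ from $M_{t-1}$, or from the header when $t=0$, according to Table 2. Tag $\mathsf B$ has unary potential $d$ at every $M_t$. Tag $\mathsf R$ has unary potential $\kappa_t$ at $M_t$ and $\theta_t$ at $L_t$.

*Table 2: Counter sequences.*

| Move into $M_t$ | Allowed $t$ | Tag at $L_t$ |
|---|---|---|
| $\mathsf B\to\mathsf B$, $\mathsf R\to\mathsf B$ | all | $\mathsf B$ |
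| $\mathsf B\to\mathsf R$ | odd $t<m$ | $\mathsf B$ |
| $\mathsf E\to\mathsf E$ | all | $\mathsf E$ |
| $\mathsf F\to\mathsf F$ | all | $\mathsf F$ |
| $\mathsf B\to\mathsf F$ | $1\le t\le m$ | $4$ |
| $\mathsf F\to\mathsf B$ | $0$ and $m+1$ | $5$ |
| $\mathsf B\to\mathsf E$ | exit indices | $\mathsf R$ |

Sequences in the two families are *valid*. A tag or transition that no valid sequence uses at a given position receives potential $-2T$ there. The tables impose conditions only on adjacent tags, so every invalid sequence incurs this penalty.

The body contributes between $-3N/2$ and $N/2$ to the score of a valid sequence. An invalid sequence scores at most $N/2-2T<-H-3N/2$, which is below every valid sequence. We therefore ignore invalid sequences. The only counter sequences in the initial set are $\mathsf B^T$ and $\mathsf F^T$, which we call *the two constants*.

**Scores of counter sequences.** Suppose that $p$ gives probability $x_t$ to $\mathsf B$ at $M_t$, and zero to all other tags that counter sequences use in the body. Put

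$$w_t=\sum_{s=t}^{m+1}(d-x_s),\qquad \rho_s=\kappa_s-w_s+w_{s+1}\quad(s<m\text{ odd}),\qquad \rho(Z)=\sum_{s\in Z}\rho_s .$$

Let $Z$ be the set of indices $s$ at which a counter sequence uses $\mathsf R$ at $M_s$. Its body score is

$$\begin{cases}
w_0+\rho(Z)&\text{if it stays on }\mathsf B\text{ and }\mathsf R,\\
w_0-w_t+\rho(Z)&\text{if it moves to }\mathsf F\text{ at }t\text{ and stays there},\\
w_0-w_t+w_{m+1}+\rho(Z)&\text{if it moves to }\mathsf F\text{ at }t\text{ and returns at }m+1,\\
w_0-w_t+\theta_t+\rho(Z)&\text{if it moves to }\mathsf E\text{ at }t.
\end{cases}\tag{2}$$

In the last three cases, $Z$ can be any set of odd indices $s\le t-2$. Using $\mathsf F$ at $M_0$ counts as moving to $\mathsf F$ at $t=0$.

Three kinds of counter sequence will be added:

- The *entry* has header $\mathsf F$ and uses $\mathsf B$ throughout the body.
- A *floor at $t$* is a sequence of the third case with $Z=\emptyset$.
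- A *cut $(t,Z)$* is a sequence of the fourth case.

For $t\ge1$, floors and cuts may have either header. Our arguments apply to both.

The *violation* of a counter sequence is its score minus the score of the constant with the same header. The body scores of $\mathsf B^T$ and $\mathsf F^T$ are $w_0$ and $0$. When both constants score $v(S)$, the gap is at least every violation, and a counter sequence can be a best response only if its violation is largest.

### 3.2 Generating the Prices

We first show that the reference flows appear before the counter starts, however ties are broken.

**Lemma 1.** *Suppose the counter sequences in $S$ are the two constants, and $p$ is optimal for $S$. Then the gap is at least $D$. If a counter sequence is a best response, then it is the entry and $S$ is primed.*

*Proof.* Write $v=v(S)$. A counter sequence outscores the constant with its header by at most $2N$. So there is nothing to prove if the gap exceeds $2N$, and we assume that it does not.

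*The header.* Let $h_a$ be the sum of $p_i(a)$ over the header positions. A uniform header shows that $v\le-H/9+N/2$. If some $h_a$ were zero, a valid sequence with header $a$ would give a gap of at least $H/9-2N>2N$. Hence all nine $h_a$ are positive. By (O1), an optimal $\mu$ gives the nine header tags equal flow, which we scale to $1/7$. Both constants then score $v$.

At each body position, the price sequences spread weight one over at most five tags. Every other tag has flow at most $1/7$, and so has probability zero. Thus $x=0$. By (1) and (2), the entry has violation $D$ and all other counter sequences have less. This proves that the gap is at least $D$. It remains to show that $\mu$ has the reference flows when the gap equals $D$.

*Local relations.* The unary potentials in Table 1 form a distribution $p_i^\circ$ at each body position. Consider the predictor that plays $p^\circ$ in the body, with header totals $(H-D)/9$ on each tag plus a further $D$ on $\mathsf B$. It gives every valid sequence in $S$ the score $(D-H)/9$. Hence $9v\le D-H$.

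Since $v=D-h_{\mathsf B}=-h_{\mathsf F}$, the other seven $h_a$ sum to at most $H-D+2v\le-7v$. Also, $p^\circ$ is supported on tags of maximum reference flow, so the mean body score against $p$ under the reference flows is nonnegative. The mean total score under those flows is therefore at least $v$.

Take two segments of price sequences that occupy the same positions and have the same permitted predecessors and successors. We can move reference flow $1/7$ from either segment to the other, and the mean score remains at most $v+D$. So the scores of the two segments differ by at most $\gamma=7D=1/100$.

Write $\approx$ for equality within $\gamma$. For $t\le m$, let $l,g,l'$ be the distributions of $p$ at $L_t,M_t,L_{t+1}$. Compare $2$ with $3$ and $4$ with $5$ at $M_t$. Compare $(1,4)$ with $(2,2)$ at $L_tM_t$, and $(1,3)$ with $(2,2)$ at $M_tL_{t+1}$. This gives

$$g_2\approx g_3,\qquad g_4\approx g_5+\tfrac14,\qquad l_1-l_2\approx g_2-g_4,\qquad g_1+l'_3\approx g_2+l'_2-\tfrac12. \tag{3}$$

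The first two relations imply $\frac14-\gamma\le g_4\le\frac58+\gamma$ and $g_2\le\frac38+\gamma$. The third then gives

$$-\tfrac23\le l_1-l_2\le\tfrac16. \tag{4}$$

Inequality (4) also holds at $L_{m+1}$, where tags $1$ and $2$ can be compared directly.

*The flows.* We show by induction that tag $3$ has flow $q_{t-1}$ at $L_t$ under $\mu$, and determine the other flows along the way. The claim holds for $t=0$.

Since $q_{t-1}<1/3$, (O1) gives $l_3=0$. By (4), both $l_1$ and $l_2$ are positive, so tags $1$ and $2$ each have flow $(1-q_{t-1})/2$.

Let $t\le m$. Tags $1,2,3$ at $M_t$ then have total flow $3q_t$. Since $g_4>0$, tag $4$ has flow at least $q_t$. Tag $5$ therefore has flow at most $1-4q_t<q_t$. Hence $g_5=0$ and $g_1+g_2+g_3\ge\frac34-\gamma$.

If $g_2$ or $g_3$ vanished, we would have $g_1\ge\frac34-2\gamma$, whereas the last relation in (3) would give $g_1\le\frac12+2\gamma$. So tags $2$ and $3$ have maximum flow, and tag $1$ has flow at most $q_t<1/3$. Tag $3$ at $L_{t+1}$ has this same flow. Hence $l'_3=0$, and $l'_2\ge5/12$ by (4).

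If $g_1$ vanished, we would have $g_2\ge\frac38-\gamma$, and (3) would give $g_1\ge g_2-\frac1{12}-\gamma>0$. Thus $g_1,\dots,g_4$ are all positive, and tags $1$ to $4$ each have flow $q_t$. This completes the induction.

At $M_{m+1}$, the four probabilities are within $\gamma$ of each other. All are positive, so all four flows equal $1/4$. □

Once $S$ is primed, we can certify equilibria by looking only at counter sequences.

**Lemma 2.** *Let $S$ be primed, with reference weighting $\mu^\circ$. Let $x\ge0$ satisfy $\sum_tx_t\le D$, and let $\nu$ be a weighting of the counter sequences in $S$ such that:*

*(a) each of the headers $\mathsf B,\mathsf F$ has total weight $1/7$, and both constants have positive weight;*

*(b) at $x$, every counter sequence in $S$ has violation at most zero, with equality on the support of $\nu$;*

*(c) the flow of $\mathsf B$ at each $M_t$ lies in $[1/7,q_t]$, and equals $q_t$ if $x_t>0$.*

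*Then $\mu^\circ+\nu$ is optimal for $S$. Some optimal predictor realizes $x$ and gives every price sequence the score $v(S)$. In the body, every optimal predictor vanishes on the tags used by counter sequences, except possibly on $\mathsf B$ at those $M_t$ where its flow is $q_t$.*

*Proof.* Set $\tau_{m+1}=0$. For $t=m,\dots,0$, set $\sigma_t=-(x_t+\tau_{t+1})/3$ and $\tau_t=-\sigma_t/2$. All these numbers have absolute value at most $D$. Give $\mathsf B$ probability $x_t$ at $M_t$, and give the numbered tags the probabilities

$$\begin{aligned}
&(\tfrac12-\tau_t,\ \tfrac12+\tau_t)&&\text{at }L_t,\\
&(\tfrac14+\sigma_t+\tau_{t+1},\ \tfrac14+\sigma_t,\ \tfrac14+\sigma_t,\ \tfrac14)&&\text{at }M_t,\ t\le m,\\
&\tfrac14(1-x_{m+1})(1,1,1,1)&&\text{at }M_{m+1}.
\end{aligned}$$

The relations (3) hold exactly, as do the comparisons at $L_{m+1}$ and $M_{m+1}$. By backward induction, all valid continuations of a given prefix of a price sequence have the same score. So the body score of a price sequence is a number $u_a$ that depends only on its header $a$.

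Let $u_{\mathsf B},u_{\mathsf F}$ be the body scores of the two constants, and let $\bar u$ be the mean of the nine numbers $u_a$. Choose header totals $h_a=H/9+u_a-\bar u>0$, spread evenly over the header. All price sequences and both constants now have the same score, so (b) gives (O2).

The nine header flows are equal. At $L_t$, tags $1$ and $2$ have equal flow of at least $5/14$, and every other tag has at most $2/7$. At $M_t$, the maximum flow is $q_t$, and $\mathsf E,\mathsf F,\mathsf R$ have at most $1/7$. Together with (c), this gives (O1). The last claim is (O1) for $\mu^\circ+\nu$ and an arbitrary optimal predictor. □

In effect, the predictor now pays $q_t$ per unit of $x_t$. With $w_0$ and $w_{m+1}$ fixed, its cost is $\sum_{t=1}^m(q_{t-1}-q_t)w_t$ plus a constant. These coefficients fall by a factor of six at each index.

The run may continue to add price sequences. The remaining arguments apply to every primed $S$, so such rounds only make the run longer.

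### 3.3 Reduction to a Recurrence

**Lemma 3.** *In every run, the first $m+2$ counter sequences added are the entry and then floors at $m,m-1,\dots,0$. Every round up to the last of these additions has gap at least $d$.*

*Proof.* By Lemma 1, the run cannot stop before adding the entry, and $S$ is primed from then on. Suppose it has added the entry and floors at $t+1,\dots,m$, where $0\le t\le m$. Define

$$x_t=(t+2)d,\qquad x_s=d\ \ (t<s\le m),\qquad x_s=0\ \text{ otherwise}.$$

Then $w_0=0$ and $w_s=d$ for $s>t$, so every counter sequence in $S$ has violation zero.

Give the floor at $s$ the weight $q_{s-1}-q_s$. These weights total less than $1/70$. Weight the entry so that the sequences with header $\mathsf F$ that use $\mathsf B$ at $M_0$ have total weight $q_t-1/7$. This total lies in $(2/35,1/14]$, so the entry has positive weight. Give the remaining weight of each header to its constant.

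The flow of $\mathsf B$ at $M_s$ is $q_s$ for $t\le s\le m$, and is $q_t<q_s$ for the other $s$. By Lemma 2, every optimal predictor has $x_s=0$ at those other indices. By (O2), it also has $w_0=0$ and $w_s=w_{m+1}$ for $t<s\le m$. These equations determine $x$.

Since $w_0=0$, violations equal body scores. Tag $\mathsf B$ earns $d$ at each of $M_0,\dots,M_{t-1}$ and at $M_{m+1}$. It earns $-(t+1)d$ at $M_t$ and zero elsewhere. Tag $\mathsf R$ at any $M_s$ earns a negative amount. A move to $\mathsf E$ earns less than $d$ and forfeits the final $d$. The largest violation is therefore $(t+1)d$, and only a floor at $t$ attains it. □

For a set $K$ of cuts, define $w_0=w_{m+1}=0$ and

$$w_t=\max\Big(\{0\}\cup\{\theta_t+\rho(Z):(t,Z)\in K\}\Big),\qquad 1\le t\le m. \tag{5}$$

The right side depends only on $w_1,\dots,w_{t-1}$, so (5) has a unique solution.

**Lemma 4.** *Let $S$ be primed. Let its counter sequences be the two constants, the entry, floors at $0,\dots,m$, and the cuts $K$. Suppose the solution $w$ of (5) satisfies $w_t\le d$ for all $t$. Then every optimal predictor realizes this $w$, and both constants score $v(S)$. Some optimal adversary plays $\mathsf B^T$ with probability at least $1/10$.*

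*Proof.* The corresponding $x$ has $x_{m+1}=d$ and $x_t=d-w_t+w_{t+1}\ge0$ for $t\le m$. Its sum is $D$. By (2) and (5), no counter sequence in $S$ has positive violation.

For each $1\le t\le m$, select a floor or cut at $t$ that attains the maximum in (5), and let $Z_t$ be its set $Z$. Give it the weight

$$\lambda_t=\Delta_t+\Lambda_{t-1}-\Lambda_t,\qquad\text{where}\quad \Delta_t=q_{t-1}-q_t,\quad \Lambda_s=\sum_{t':\,s\in Z_{t'}}\lambda_{t'} .$$

Both $\Lambda_{t-1}$ and $\Lambda_t$ involve only indices $t'>t$, so this is a backward recursion. Since $\Delta_{t+1}=\Delta_t/6$, backward induction gives

$$|\lambda_t-\Delta_t|\le\sum_{t'>t}\lambda_{t'}\le\frac32\cdot\frac{\Delta_t}5<\frac{\Delta_t}2 .$$

All these weights are therefore positive. Since $\Lambda_0=0$, telescoping gives

$$q_0-\sum_{s\le t}\lambda_s-\Lambda_t=q_t. \tag{6}$$

In particular, $\sum_t\lambda_t<1/70$.

Weight the entry so that the sequences with header $\mathsf F$ that use $\mathsf B$ at $M_0$ have total weight $1/14$. Give the floor at $0$ the weight $1/28$ plus the total weight of the selected cuts. This is less than $1/14$. Give the remaining weight of each header to its constant. All weights assigned are positive.

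The flow of $\mathsf B$ is $q_0$ at $M_0$. It is $q_t$ at $M_t$ for $1\le t\le m$ by (6), and it is $q_0+1/28=1/4$ at $M_{m+1}$. So Lemma 2 applies. By (O2), every optimal predictor gives zero violation to the entry, to the floor at $0$ and to each selected sequence. These equations determine $w_0$, then $w_{m+1}$, and then $w_1,\dots,w_m$ in turn.

Finally, $\mathsf B^T$ has weight at least $1/7-1/70=9/70$, out of a total of $9/7$. □

### 3.4 The Binary Counter

Write $\rho_s^+=\max(\rho_s,0)$. In the setting of Lemma 4, the largest violation of a cut at exit index $t$ is

$$G_t=\theta_t-w_t+\sum_{s\le t-2}\rho_s^+ .$$

If no $\rho_s$ with $s\le t-2$ vanishes, the only maximizing set $Z$ consists of those $s\le t-2$ with $\rho_s>0$. Counter sequences other than cuts have violation at most $\sum_s\rho_s^+$.

A *step* adds a counter sequence of largest violation. We show that each level makes the later levels run twice. Between the two runs, a single cut lowers two of the $\rho_s$ at once, which makes every cut from the first run slack.

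Call $K$ *ready at level $j$*, for $1\le j\le n+1$, if the solution of (5) satisfies the following. Here "early" means smaller than $4j-3$.

- **(R1)** No early $\rho_s$ vanishes. The set $Z$ of early $s$ with $\rho_s>0$ has $r:=\rho(Z)\le(4^{j-1}-1)\varepsilon$.
- **(R2)** Every early $t$ has $w_t\le d$, and every early exit index has $G_t\le(3n+j-\frac12)\delta$.
- **(R3)** For every $(t,Z')\in K$ with $t\ge4j-3$, the negative $\rho_s$ with early $s\in Z'$ sum to at most $-(6n+1)\delta$.

**Lemma 5.** *Let $S$ consist of the sequences described in Lemma 4, with $K$ ready at level $j$. Then each of the next $4(2^{n+1-j}-1)$ steps adds a cut of violation at least $3n\delta$, and all $w_t\le d$ throughout. Moreover:*

*(i) Each added cut has the form $(t,Z\cup Z')$, with $t$ and $Z'$ in levels $\ge j$. Whenever $Z'$ contains an index $4j'-1$, it also contains $4j'-3$.*

*(ii) The cut $(t,Z)$ is added for every exit index $t$ in levels $\ge j$.*

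*(iii) Afterwards, $w_t=\theta_t+r$ and $G_t\le\delta/4$ at these indices, and $\sum_s\rho_s^+\le(n+1)r$.*

*Proof.* Cuts in levels $\ge j$ do not change any early $w_t$, $\rho_s$ or $G_t$. Since (5) has a unique solution, we may verify each claimed vector by substitution. All vectors below satisfy

$$\sum_s\rho_s^+\le(n+1)4^n\varepsilon\le\delta/4 .$$

This has three consequences. The cuts in (R3) have $\theta_t+\rho(Z')<0$ and play no part in (5). Every $w_t$ is at most $6n\delta+\delta/4\le d$. Counter sequences other than cuts have violation at most $\delta/4$.

There are no cuts at index $4j-1$, so $w_{4j-1}=0$. The two values of $\rho$ in level $j$ are therefore

$$\alpha_j=\rho_{4j-3}=\varepsilon-w_{a_j}+w_{b_j}-\theta_{b_j},\qquad \beta_j=\rho_{4j-1}=w_{c_j}-\theta_{c_j}.$$

We first check that (i) and (ii) imply (iii). At the vector in (iii), $\alpha_{j'}=\varepsilon-\theta_{a_{j'}}$ and $\beta_{j'}=r$ for all $j'\ge j$. Both $\alpha_{j'}$ and $\alpha_{j'}+\beta_{j'}$ are negative. By (i), every added cut contributes at most $\theta_t+r$ to (5), and by (ii) this value is attained. The bounds on $\sum_s\rho_s^+$ and $G_t$ follow.

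We prove the rest by downward induction on $j$. The case $j=n+1$ is empty. For $j\le n$, drop the subscript $j$ from $a,b,c,\alpha,\beta$. By (R2), early exit indices have $G_t\le\theta_a-\delta/2$. Table 3 lists the states of level $j$.

*Table 3: States of one level.*

| State | $w_a$ | $w_b$ | $w_c$ | $\alpha$ | $\beta$ | $(G_a,G_b,G_c)$ |
|---|---|---|---|---|---|---|
| 0 | $0$ | $0$ | $0$ | $\varepsilon-\theta_b$ | $-\theta_c$ | $(\theta_a+r,\ \theta_b+r,\ \theta_c+r)$ |
| 1 | $0$ | $\theta_b+r$ | $0$ | $r+\varepsilon$ | $-\theta_c$ | $(\theta_a+r,\ 0,\ \theta_c+2r+\varepsilon)$ |
| 2 | $0$ | $\theta_b+r$ | $\theta_c+2r+\varepsilon$ | $r+\varepsilon$ | $2r+\varepsilon$ | $(\theta_a+r,\ 0,\ 0)$ |
| 3 | $\theta_a+r$ | $\theta_b+r$ | $\theta_c+r+\varepsilon-\theta_a$ | $\varepsilon-\theta_a$ | $r+\varepsilon-\theta_a$ | $(0,\ 0,\ \theta_a-\varepsilon)$ |

*State 0.* By (R3), all $w_t$ in levels $\ge j$ are initially zero, so all $\rho_s$ in these levels are negative. Their exit indices have $G_t=\theta_t+r$. By (1), the next step adds $(b,Z)$, which gives state 1.

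*State 1.* The later levels are still zero. Their exit indices, and $c$, have $G_t=\theta_t+2r+\varepsilon$. By (1), the next step adds $(c,Z\cup\{4j-3\})$, which gives state 2.

*State 2.* Now $K$ is ready at level $j+1$. In (R1), the positive set is $Z\cup\{4j-3,4j-1\}$, with sum $4r+2\varepsilon\le(4^j-1)\varepsilon$. Table 3 gives (R2), and (R3) is inherited. Apply the induction hypothesis. Afterwards, all exit indices in later levels have $G_t\le\delta/4$. The next step therefore adds $(a,Z)$, which gives state 3.

*State 3.* By (i), every cut added in that inductive run contains both $4j-3$ and $4j-1$ in its set. Both $\alpha$ and $\beta$ are now negative, and

$$\alpha+\beta=r+2\varepsilon-2\theta_a\le-(6n+1)\delta .$$

So these cuts satisfy (R3) at level $j+1$, as do the older ones. Table 3 gives (R1), with set $Z$ and sum $r$, and it gives (R2). Apply the induction hypothesis again. Afterwards, the largest violation is $G_c=\theta_a-\varepsilon$, so the next step adds $(c,Z)$.

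The four steps at level $j$ have violation at least $\theta_a-\varepsilon\ge3n\delta$. Together with the two inductive runs, they give (i) and (ii). The total number of steps is $4+2\cdot4(2^{n-j}-1)=4(2^{n+1-j}-1)$. □

### 3.5 The Lower Bound

**Theorem 1.** *For every $k\ge9$ and $T\ge456$, there is a chain potential on $k$ tags, with rational entries of $O(T)$ bits, such that the following holds. Every run of the single oracle method from the constant sequences takes at least $2^{T/304}$ rounds. In each of the first $2^{T/304}$ rounds, the gap is at least $1/(22T)$ and the predictor has excess at least $1/(220T)$.*

*Proof.* Take $n=\lfloor(T-152)/304\rfloor$ and $H=T-N$, so that $H\ge37N$. Tags beyond the ninth occur in no valid sequence.

By Lemma 3, the run reaches the setting of Lemma 4 with $K=\emptyset$, which is ready at level $1$. While some violation is positive, the run cannot stop, and each round either adds a price sequence or performs a step. There are finitely many price sequences, so all the steps of Lemma 5 take place. The number of rounds up to the last of these steps is at least

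$$(m+2)+4(2^n-1)\ge2^{n+2}\ge2^{T/304}.$$

Since $T\ge76(m+2)$, each of these rounds has gap at least

$$3n\delta=\frac{3}{4900(m+2)}\ge\frac1{22T}.$$

After the last step, Lemma 5(iii) with $r=0$ shows that no counter sequence has positive violation. The predictor constructed in Lemma 2 then holds every sequence to $v(S)$, so $v(S)=v^*$. Hence the adversary of Lemma 4 is optimal in the full game.

Let $p$ be the predictor in any earlier round, with gap $g$ and best response score $f$. The sequence $\mathsf B^T$ is always in $S$, so it scores at most $f-g$ against $p$. The optimal adversary plays it with probability at least $1/10$. Thus $v^*\le f-g/10$, and the excess of $p$ is at least $g/10$. □

## 4 Consequences

### 4.1 Position-Independent Transitions

The experiments of Li *et al.* use input-dependent unary features and a single transition matrix. This restriction does not help.

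**Corollary 1.** *For $k\ge30$, Theorem 1 holds with pairwise potentials that do not depend on the position and take only the values $0$ and $-2T$.*

*Proof.* Keep $\mathsf B$ and $\mathsf F$, and make four copies of each of the other seven tags. The copies serve, respectively, the header, the positions $L_t$, the positions $M_t$ with $t\le m$, and $M_{m+1}$. The header rule and Tables 1 and 2 then define one transition relation on thirty tags.

Each restriction on $t$ in Table 2 says where a particular tag, other than $\mathsf B$ or $\mathsf F$, may occur. Unary penalties of $-2T$ enforce these restrictions and confine each copy to its positions. The valid sequences and their potentials are unchanged up to renaming. The initial counter sequences are still $\mathsf B^T$ and $\mathsf F^T$, so the proof of Theorem 1 applies. □

### 4.2 Constant Accuracy

**Corollary 2.** *For nine tags and infinitely many $T$, there is a chain potential on which every run from the constant sequences has excess at least $1$ in each of its first $2^{\Omega(\sqrt T)}$ rounds.*

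*Proof.* Take the game of Theorem 1 with length $T_0$. Repeat every position, with its unary potentials, $220T_0$ times, so that $T=220T_0^2$. Forbid changes of tag within a repeated position, and use $-2T$ for all penalties.

A valid sequence now scores $220T_0$ times its original score against the predictor obtained by averaging over the repetitions. Every predictor of the original game arises in this way. Each run of the new game therefore maps to a run of the original game, and the excess is multiplied by $220T_0$. □

### 4.3 Comparison with Other Solvers

The games themselves are easy. The marginal formulation of Fathony *et al.* [2018] gives a linear program of polynomial size.

The Viterbi oracle is not the obstacle either. Run multiplicative weights at each position against Viterbi best responses, and average the iterates. By the standard regret bound [Freund and Schapire, 1999], this reaches excess $\eta$ in $O(T^2\log k/\eta^2)$ oracle calls. On the games of Corollary 2, it reaches excess $1/2$ in $O(T^2)$ calls. The single oracle method needs $2^{\Omega(\sqrt T)}$ calls to the same oracle.

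## 5 Conclusion

For every fixed number of tags from nine upward, the single oracle method for AST, started from the constant sequences, takes $2^{\Theta(T)}$ rounds in the worst case. No rule for choosing among exact equilibria or exact best responses avoids this. A polynomial guarantee from this initialization requires a change to the algorithm.

Our proof does not cover the double oracle method, inexact restricted solutions, or initial sets tailored to the potential. For fewer than nine tags, we have only the tie-dependent bound of Proposition 1. We do not know the smallest number of tags for which every run can be exponential.

## References

[Fathony *et al.*, 2018] Rizal Fathony, Ashkan Rezaei, Mohammad Ali Bashiri, Xinhua Zhang, and Brian D. Ziebart. Distributionally robust graphical models. In *Advances in Neural Information Processing Systems*, 2018.

[Freund and Schapire, 1999] Yoav Freund and Robert E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29:79–103, 1999.

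[Kelley, 1960] James E. Kelley, Jr. The cutting-plane method for solving convex programs. *Journal of the Society for Industrial and Applied Mathematics*, 8(4):703–712, 1960.

[Klee and Minty, 1972] Victor Klee and George J. Minty. How good is the simplex algorithm? In *Inequalities III*, pages 159–175. Academic Press, 1972.

[Klein and Young, 2015] Philip Klein and Neal E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 44(4), 2015.

[Laurent and Sassano, 1992] Monique Laurent and Antonio Sassano. A characterization of knapsacks with the max-flow–min-cut property. *Operations Research Letters*, 11(2):105–110, 1992.

[Li and Huang, 2026] Boning Li and Longbo Huang. Interior meta-solvers break an exponential double oracle barrier. arXiv:2612.39194, 2026.

[Li *et al.*, 2016] Jia Li, Kaiser Asif, Hong Wang, Brian D. Ziebart, and Tanya Berger-Wolf. Adversarial sequence tagging. In *Proceedings of the International Joint Conference on Artificial Intelligence*, 2016.

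[McMahan *et al.*, 2003] H. Brendan McMahan, Geoffrey J. Gordon, and Avrim Blum. Planning in the presence of cost functions controlled by an adversary. In *Proceedings of the International Conference on Machine Learning*, pages 536–543, 2003.

[Nesterov, 2004] Yurii Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[Zhang and Sandholm, 2024] Brian Hu Zhang and Tuomas Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. In *Proceedings of the International Joint Conference on Artificial Intelligence*, 2024. arXiv:2405.06797.
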